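# Tight Objective and Constraint Oracle Complexities for Semi-infinite Min-Max Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-infinite constrained min-max problem has two inner maximizations, one in the objective $\phi$ and one in the constraint $\psi$. Melcher et al. allow each to be strongly concave or Polyak–Łojasiewicz (PL). For smooth functions with bounded $x$-gradients and Łojasiewicz exponent $\theta=1/2$, they find an $\epsilon$-KKT point in $\mathcal O(\epsilon^{-3})$ iterations. We determine how many first-order calls to *each* function this class requires.

Let $a$ be the smoothness constant of $\phi$, let $b$ be that of $\psi$ times the natural bound on the multiplier, and let $\Delta$ be the initial gap. For an inner problem with condition number $\kappa$, put $\chi=\sqrt\kappa$ if it is strongly concave and $\chi=\kappa$ if it is PL. For small $\epsilon$, in high dimension and under mild restrictions on the constants, every randomized method needs on the order of
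$$\chi_\phi\min\{a+b,\kappa_\phi a\}\,\Delta\epsilon^{-2}\ \text{ calls to }\phi,\qquad \chi_\psi\min\{a+b,\kappa_\psi b\}\,\Delta\epsilon^{-2}\ \text{ calls to }\psi .$$
Each bound holds even if the other function is known. One deterministic method attains both bounds up to logarithms, for all four combinations of inner problems. Under a truncated Łojasiewicz inequality, we also show that the cost in objective calls jumps by a factor of order $\kappa_\phi$ at $\theta=3/4$.

## 1 Introduction

Robust learning models often face two adversaries. One tries to increase the loss, and the other tries to violate a safety requirement. Melcher, Alizadeh, Heitt, Jalilzadeh and Yazdandoost Hamedani [1] model this situation by
$$\min_{x}\ \max_{y\in Y}\phi(x,y)\quad\text{s.t.}\quad\psi(x,w)\le0\quad\forall w\in W, \tag{1}$$
where $Y,W$ are closed convex sets and $\phi,\psi$ are smooth and possibly nonconvex in $x$. Their method, iDB-PD, solves both inner problems accurately after every step in $x$.

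The two inner problems in (1) may have different types and very different condition numbers. This raises three questions that do not arise with a single adversary:

- Does a difficult constraint force additional calls to the objective?
- Can calls to one function be traded for calls to the other?
- Can a strongly concave inner problem be accelerated when the other is PL and cannot be?

We answer all three with matching lower and upper bounds.

### 1.1 Literature Review

**Nonconvex semi-infinite programming.** At $\theta=1/2$, the bound of [1] is $\tilde{\mathcal O}(\epsilon^{-3})$ calls to each function, with no explicit dependence on the condition numbers. Melcher and Yazdandoost Hamedani [2] treat merely concave inner problems with $\tilde{\mathcal O}(\epsilon^{-3/(1-\theta)})$ gradient evaluations. For finitely many constraints, exact penalty methods need $\mathcal O(\epsilon^{-2})$ evaluations if the penalty parameter stays bounded [3]. The exponent $2$ is therefore expected. Our subject is its coefficient for each oracle.

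**Min-max optimization.** Without constraints, the complexity is $\tilde\Theta(\sqrt\kappa L\Delta\epsilon^{-2})$ under strong concavity [4, 5, 6]. Under the PL condition, the upper bound $\mathcal O(\kappa L\Delta\epsilon^{-2})$ of [7] was recently matched for deterministic methods by Pan and Li [8]. These are the closest lower bounds that we know. Ours exceed them by a factor of up to $\kappa$, and they hold for randomized methods under a prescribed gradient bound.

**Techniques.** Gated chains, soft projections and random rotations follow Carmon et al. [9]. Inserting dual chains between primal coordinates is due to [5, 6]. Thresholded quadratic chains come from [10], hard PL chains from [11], and their perspective scaling from [8]. A quadratic coupling that moves a hard function into the dual variable is used for Hessian oracles in [12]. Our method combines proximal smoothing, as in [4, 7], with two time scales, as in the accelerated gradient sliding of Lan and Ouyang [13] for convex sums.

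### 1.2 Applications

In the robust multi-task model of [1], calls to $\phi$ and $\psi$ are passes over the data of different tasks. Their costs can differ greatly, so it matters to count them separately. Our lower bounds concern the whole problem class and make no claim about that particular model.

**Contributions.** For $\theta=1/2$ and small $\epsilon$, Theorems 4.1 and 4.2 determine both call counts up to logarithms, provided the condition numbers exceed a universal constant and the constraint gradient may vary by a factor of two. The curvature of one function raises the cost of the other. Its inner condition number and type do not, and there is no trade-off between the two counts. Theorem 4.3 treats objective calls for larger $\theta$. The table gives the objective cost in units of $a\Delta\epsilon^{-2}$, with $\kappa=\kappa_\phi$ and under the hypotheses of these theorems.

| Setting | Strongly concave | PL |
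|---|---|---|
| No constraint [4–8] | $\sqrt\kappa$ | $\kappa$ |
| $\theta=1/2$ | $\sqrt\kappa\,\min\{1+b/a,\kappa\}$ | $\kappa\min\{1+b/a,\kappa\}$ |
| $\theta\ge3/4$ (truncated inequality) | $\kappa^{3/2}$ | $\kappa^2$ |

## 2 Preliminaries

**Notation.** Write $f(x)=\max_{y\in Y}\phi(x,y)$, $g(x)=\max_{w\in W}\psi(x,w)$ and $f^*=\inf\{f(x):g(x)\le0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c,C$ denote positive universal constants that may change between occurrences.

**Definition 2.1.** A pair $(x,\lambda)$ with $\lambda\ge0$ is *$\epsilon$-KKT* if
$$\|\nabla f(x)+\lambda\nabla g(x)\|\le\epsilon,\qquad [g(x)]_+\le\epsilon,\qquad|\lambda g(x)|\le\epsilon .$$

A *call* to $\phi$ returns its value and gradient at a point $(x,y)$ with $y\in Y$, and likewise for $\psi$. Methods know $Y$, $W$, and the types and constants below. Dimensions are unrestricted.

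**Assumption 2.1 (Objective and constraint).** The following hold for $\phi$, and for $\psi$ with constants $L_\psi,C_\psi,\kappa_\psi$.

1. Each of $\nabla_x\phi$ and $\nabla_y\phi$ is $L_\phi$-Lipschitz in $x$ and $L_\phi$-Lipschitz in $y\in Y$.
2. $\|\nabla_x\phi(x,y)\|\le C_\phi$ for all $x$ and all $y\in Y$.
3. Let $\eta=L_\phi/\kappa_\phi$, where $\kappa_\phi\ge2$. Either every $\phi(x,\cdot)$ is $\eta$-strongly concave on $Y$ (*type SC*), or $Y$ is the whole space and $\|\nabla_y\phi\|^2\ge2\eta(f-\phi)$ (*type PL*).

We call $\eta$ the *modulus*. Put $\chi_\phi=\sqrt{\kappa_\phi}$ for type SC and $\chi_\phi=\kappa_\phi$ for type PL, and define $\chi_\psi$ in the same way. These are the assumptions of [1], with one common bound for the three Lipschitz constants of each function.

**Assumption 2.2 (Initial point).** We have $0\in Y$, $0\in W$ and $g(0)\le0$. Each of $f(0)-f^*$, $f(0)-\phi(0,0)$ and $g(0)-\psi(0,0)$ is at most $\Delta$.

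### 2.1 Regularity Assumption and Its Relation to Earlier Work

**Assumption 2.3.** There are $\mu>0$ and $\theta\in[1/2,1)$ such that
$$\mu\|\nabla_x\psi(x,w)\|\ge\min\{1,\psi(x,w)\}^{2\theta-1}\quad\text{whenever }\psi(x,w)>0 .$$

The condition in [1] has no truncation at $1$ and allows $\theta\in(0,1)$. The two conditions coincide at $\theta=1/2$. By the following elementary lemma, this case contains every instance of [1] in which the constraint can be violated. For other exponents some localization is needed; [2] restricts $x$ to a compact set.

**Lemma 2.1.** Let Assumption 2.1 hold.

1. If the untruncated inequality holds with $\theta\ne1/2$, then $\psi\le0$ everywhere.
2. If Assumption 2.3 holds with $\theta<3/4$, then it holds with exponent $1/2$ and some $\mu'\ge\mu$ depending only on $\mu,L_\psi,\theta$.

*Proof.* See Section A.1.

Let $\Pi$ be the sum of $L_\phi,L_\psi,C_\phi,C_\psi,\kappa_\phi,\kappa_\psi,\mu,\Delta$ and their reciprocals. The notation $\tilde{\mathcal O}$ hides a fixed power of $\log(\Pi/\epsilon)$. Set
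$$a=L_\phi,\qquad b=\mu C_\phi L_\psi .$$
At $\theta=1/2$, the product $\mu C_\phi$ is the natural bound on the multiplier, so $a+b$ is the smoothness of the Lagrangian $\phi+\lambda\psi$ in $x$.

## 3 Proposed Approach

**Hard instances.** We place a hard nonconvex chain inside an inner maximization and couple it linearly to $x$. The value function then has a convex part whose curvature can be $\kappa$ times the smoothness constant. A known bump in the other function cancels this convex part and exposes the chain. Each link contains a *relay* that takes $\Omega(\chi)$ calls to cross.

A single long chain would violate the gradient bound. We therefore use several shorter chains and a slow variable that activates at most one of them at a time. Section A.2 gives the construction.

**Outer loop of the matching method.** Let $\theta=1/2$, $\Lambda=4\mu C_\phi$ and $P=f+\Lambda[g]_+$. Call $f$ *frozen* if $\kappa_\phi a<a+b$, and call $g$ frozen if $\kappa_\psi b<a+b$. Since $\kappa_\phi,\kappa_\psi\ge2$, at most one is frozen. Put $M=2\kappa_\phi a$ in the first case, $M=8\kappa_\psi b$ in the second, and $M=0$ otherwise.

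Given an anchor $\bar x$, replace the frozen function by its computed linearization at $\bar x$, and add $M\|x-\bar x\|^2$ to the objective. Tildes denote the resulting functions. With $\ell=a+4b+2M$, a *proximal step* from $x$ finds $x^+$ and $\lambda\in[0,\Lambda]$ such that
$$\|\nabla\tilde f(x^+)+\lambda\nabla\tilde g(x^+)+4\ell(x^+-x)\|\approx0,\qquad\Lambda[\tilde g(x^+)]_+-\lambda\tilde g(x^+)\approx0. \tag{2}$$
All tolerances are fixed powers of $\epsilon/\Pi$.

> **Algorithm 1.** Start with $x=\bar x=0$ and repeat:
>
> 1. Find $(x^+,\lambda)$ satisfying (2) by bisection on $\lambda$, running Algorithm 2 for each trial value.
> 2. If $12\ell\|x^+-x\|\le\epsilon$ and $9M\|x^+-\bar x\|\le\epsilon$, return $(x^+,\lambda)$.
> 3. If only the first of these inequalities holds, set $\bar x\leftarrow x^+$.
> 4. Set $x\leftarrow x^+$.

**Inner solver.** For fixed $\lambda$, let $H_1,H_2$ be the functions $\tilde\phi+\ell\|\cdot-x\|^2$ and $\lambda\tilde\psi+\ell\|\cdot-x\|^2$, ordered so that $\chi_1\le\chi_2$. A function with no inner variable (because it is frozen, or because $\lambda=0$) has $\chi_i=1$ and needs no calls. We must minimize $h_1+h_2$, where $h_i=\max_{v_i}H_i(\cdot,v_i)$.

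Rescale $x,y,w$ by $\sqrt\ell,\sqrt a,\sqrt{\lambda L_\psi}$. Then $H_i$ is $1$-strongly convex and $3$-smooth in $x$, and both partial gradients are $1$-Lipschitz in $v_i$. The modulus is $\chi_i^{-2}$ for type SC and $\chi_i^{-1}$ for type PL.

Let $s_1=1$, $s_2=-1$ and $\mathcal L_i=H_i(x,v_i)-s_i\langle p,x\rangle$. Collect $p$ and the inner variables of type SC in a vector $z$, which ranges over a convex set $Z$. Write $r_i$ for $v_i$ if $H_i$ has type PL; otherwise $r_i$ is absent. Set
$$\tau_1=\frac1{4\chi_1},\quad m=\Big\lceil\frac{\chi_2}{\chi_1}\Big\rceil,\quad\tau_2=\frac{\tau_1}m,\quad|z|^2=2\tau_1^2\|p\|^2+2\sum_{i\text{ of type SC}}\tau_i^2\|v_i\|^2 .$$

The operation $\mathrm{Step}_i(z,r;z^\circ)$ sets $\tilde z=(1-\tau_i)z+\tau_iz^\circ$ and uses gradient descent to find $x$ with $\|\nabla_x\mathcal L_i(x;\tilde z,r)\|^2\le\delta$. Evaluating $\mathcal L_i$ and its derivatives at $(x;\tilde z,r)$, it replaces $r$ by $r^+=r+\frac14\nabla_r\mathcal L_i$ and returns the affine function
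$$l(z')=\mathcal L_i+\langle\nabla_z\mathcal L_i,z'-\tilde z\rangle+\tfrac{\chi_i}2\|\nabla_r\mathcal L_i\|^2 .$$

> **Algorithm 2.** Start with $z_1=z_2=0$ and run $\tilde{\mathcal O}(1)$ phases of the following form.
>
> 1. For $i=1,2$, set $r_i=0$ and apply $\mathrm{Step}_i(z_i,r_i;z_i)$ a total of $\tilde{\mathcal O}(\chi_i)$ times.
> 2. Form $\check z=\hat z$ from the components $p,v_1$ of $z_1$ and $v_2$ of $z_2$, where present.
> 3. Run $J=\Theta(\chi_1)$ epochs, each consisting of these steps:
>    - Get $l_1$ from $\mathrm{Step}_1(z_1,r_1;\check z)$.
>    - Repeat $m$ times: get $l_2$ from $\mathrm{Step}_2(z_2,r_2;\hat z)$; replace $\hat z$ by the minimizer over $Z$ of $\Psi(z)=-\tau_2(l_1+l_2)(z)+\frac1m|z-\check z|^2+|z-\hat z|^2$; set $z_2\leftarrow(1-\tau_2)z_2+\tau_2\hat z$.
>    - Replace $\check z$ by the mean of the $m$ new values of $\hat z$, and set $z_1\leftarrow(1-\tau_1)z_1+\tau_1\check z$.
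> 4. Replace each $z_i$ by the mean of the values of $z_i$ passed to $\mathrm{Step}_i$ in line 3.
>
> Finally, repeat line 1 and output the point $x$ found by one more $\mathrm{Step}_1(z_1,r_1;z_1)$.

*Remark 3.1.* Momentum acts only on $z$. A PL variable takes plain ascent steps. The gain from such a step pays for the last term of $l$, which makes $l$ a global upper model despite the lack of concavity.

## 4 Complexity Analysis

Define
$$N_\phi=\chi_\phi\min\{a+b,\kappa_\phi a\}\frac\Delta{\epsilon^2},\qquad N_\psi=\chi_\psi\min\{a+b,\kappa_\psi b\}\frac\Delta{\epsilon^2}.$$
An *instance* is a problem satisfying Assumptions 2.1–2.3 with the given types and constants.

**Theorem 4.1 (Lower bounds).** There is a universal $C$ with the following property. Let $\theta=1/2$. Fix any two types and any constants with $\kappa_\phi,\kappa_\psi\ge C$ and $\mu C_\psi\ge2$, and let $\epsilon\le\Pi^{-C}$.

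**(I)** There is a distribution on instances, all with the same $\psi$, on which every randomized method making at most $N_\phi/C$ calls to $\phi$ finds an $\epsilon$-KKT pair with probability at most $1/10$.

**(II)** There is a distribution on instances, all with the same $\phi$, on which the same holds for methods making at most $N_\psi/C$ calls to $\psi$.

*Proof.* See Section A.4.

Both bounds can be met in a single run.

**Theorem 4.2 (Upper bounds).** Let $\theta=1/2$ and $\epsilon\le\min\{1,C_\phi,b,\mu C_\phi b,\sqrt{\Delta\min\{a,b\}}\}$. On every instance, Algorithm 1 returns an $\epsilon$-KKT pair with $\lambda\le4\mu C_\phi$ after $\tilde{\mathcal O}(N_\phi)$ calls to $\phi$ and $\tilde{\mathcal O}(N_\psi)$ calls to $\psi$.

*Proof.* See Section A.4.

At $\theta=1/2$, the full extra factor $\kappa_\phi$ requires $b\gtrsim\kappa_\phi a$. For degenerate constraints it appears even when all other constants stay fixed.

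**Theorem 4.3 (Objective calls for general $\theta$).** There is a universal $C$ such that the following holds when $\kappa_\phi,\kappa_\psi,L_\psi,C_\psi,\mu\ge C$ and $\epsilon\le\Pi^{-C}$.

1. If $\theta<3/4$, then $\Omega(\chi_\phi a\Delta\epsilon^{-2})$ calls to $\phi$ are necessary and $\tilde{\mathcal O}(\chi_\phi(a+b')\Delta\epsilon^{-2})$ suffice, where $b'$ depends only on $\theta,\mu,C_\phi,L_\psi$.
2. If $\theta\ge3/4$, then $\Omega(\chi_\phi\kappa_\phi a\Delta\epsilon^{-2})$ calls to $\phi$ are necessary and $\tilde{\mathcal O}(\chi_\phi\kappa_\phi a\Delta\epsilon^{-2})$ suffice.

Necessity is meant as in Theorem 4.1(I). The upper bounds are deterministic and use $\epsilon^{-\mathcal O(1)}$ calls to $\psi$. Their hidden constants may depend on $\theta$.

*Proof.* See Section A.4.

*Remark 4.1.*

**(i) No trade-off.** In the range of Theorem 4.1, and up to logarithms, a pair of budgets suffices exactly when it dominates $(N_\phi,N_\psi)$.

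**(ii) Mixed types.** If $a\asymp b$, $\phi$ has type SC and $\psi$ has type PL, the two counts scale as $\sqrt{\kappa_\phi}$ and $\kappa_\psi$. No product of the two condition numbers appears.

**(iii) Limits of the results.** We do not determine the logarithmic factors, the complexity for larger $\epsilon$, or the optimal number of calls to $\psi$ when $\theta>1/2$.

## A Technical Appendices

### A.1 Inner maximization and regularity

**Proposition A.1 ([14, 15, 16]; see also [1, Section 6.1]).** Under Assumption 2.1, the following hold for $\phi$, and likewise for $\psi$.

- The set $Y^*(x)$ of maximizers is nonempty, and $f(x)-\phi(x,y)\ge\frac\eta2\operatorname{dist}^2(y,Y^*(x))$.
- The function $f$ is $2\kappa_\phi L_\phi$-smooth, and $\nabla f(x)=\nabla_x\phi(x,y^*)$ for every $y^*\in Y^*(x)$.
- Gradient ascent, accelerated and projected for type SC, reduces the inner gap by a factor $\delta$ in $\mathcal O(\chi_\phi\log(\kappa_\phi/\delta))$ calls.

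*Proof of Lemma 2.1.* Fix $w$, and put $\varphi=\psi(\cdot,w)$ and $q=2\theta-1$. Suppose $\varphi(x)>0$.

(1) On $\{\varphi>0\}$ we have $\varphi^q\le\mu\|\nabla\varphi\|\le\mu C_\psi$. If $q>0$, gradient ascent from $x$ gains a fixed amount at every step, contradicting $\varphi^q\le\mu C_\psi$. If $q<0$, then $\varphi$ is bounded away from zero on $\{\varphi>0\}$, so this set is the whole space by connectedness. Gradient descent from $x$ then loses a fixed amount at every step, contradicting positivity.

(2) Let $\gamma=\|\nabla\varphi(x)\|>0$ and $x'=x+\nabla\varphi(x)/L_\psi$. Then $\varphi(x')\ge\gamma^2/(2L_\psi)$ and $\|\nabla\varphi(x')\|\le2\gamma$. Hence $2\mu\gamma\ge\min\{1,\gamma^2/(2L_\psi)\}^q$. Since $2q<1$, this bounds $\gamma$ away from zero. ∎

### A.2 Required lemmas for the lower bounds

The notation of this subsection is independent of Algorithm 2. Fix the following smooth maps.

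- $\Gamma:\mathbb R\to[0,1]$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$, and equals $1$ on $[1,\infty)$.
- $\Upsilon:\mathbb R\to[0,\infty)$ has a compactly supported derivative with $0\le\Upsilon'\le1$, and $\Upsilon'=1$ on $[-1,3]$.
- $\rho_R(v)=R\varrho(\|v\|/R)\,v/\|v\|$, where $\varrho(t)=t$ on $[0,1]$, $0\le\varrho'\le1$, and $\varrho$ is constant on $[2,\infty)$.

Thus $\rho_R$ is $1$-Lipschitz, is the identity on the ball of radius $R$, and satisfies $\|\rho_R\|\le2R$ and $\|D^2\rho_R\|\le C/R$. Also,
$$t-2\Upsilon'(t)\le-1\qquad\text{for }t\le1. \tag{3}$$

**Relays.** Let $e_1,\dots,e_{2n}\in\mathbb R^d$ be orthonormal. For $z\in\mathbb R^d$, put $z_i=\sqrt{2n}\langle e_i,z\rangle$ and $\bar z=\frac1n\sum_{i>n}z_i$, so that $\|\nabla\bar z\|=\sqrt2$. Let $\mathbf 1$ be the unit vector with all $z_i=1$. A relay is a pair of functions $E(\sigma,z)$ and $\Theta(z)$, where $\sigma\in\mathbb R$.

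For type SC, put $z_0=\sigma$ and define
$$\tilde E=\|z\|^2+32n\sum_{i=1}^{2n}\Big[z_{i-1}-z_i-\frac1{16n}\Big]_+^2,\quad\underline E(\sigma)=\min_z\tilde E,\quad E=\tilde E-\underline E,\quad\Theta=\Gamma(8\bar z).$$

For type PL, put $z_0=1$, $c_0=2\Upsilon(2)-2$ and $\xi(z)=1-\Gamma(\|z\|/(2R_1))$, where $R_1\ge3$ is a large constant. Define
$$H(z)=\tfrac12\|z\|^2+c_0-B(z),\qquad B(z)=\frac{\xi(z)}n\sum_{i=1}^{2n}\Gamma(z_{i-1})\Upsilon(z_i),\qquad\Theta=\xi(z)\Gamma(\bar z).$$
With $\alpha=\Gamma(2\sigma)$, let $E=\alpha^2H(z/\alpha)$ if $\alpha>0$, and $E=\frac12\|z\|^2$ if $\alpha=0$.

In both cases the first two derivatives of $\Theta$ are bounded by $C$.

**Lemma A.2.** For both types, $\min_zE(\sigma,z)=0$ for all $\sigma$, and $1-\Theta\le CE$ for $\sigma\ge\frac12$. In addition:

- **(SC)** $E$ is $Cn^2$-smooth, $E+\sigma^2-\|z\|^2$ is convex, and the minimizer of $E(\sigma,\cdot)$ has norm at most $|\sigma|$.
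- **(PL)** $E$ is $C$-smooth and $|\partial_\sigma E|\le C$. For $0\le\delta\le c$, the function $E_\delta=E-\delta\Gamma(\sigma)(1-\Theta)$ satisfies $\|\nabla_zE_\delta\|^2\ge cE/n$.

*Proof.* **Type SC.** The function $\underline E$ is convex. The identity
$$\tilde E(\sigma,z+\sigma\mathbf 1)=\sigma^2+2\sigma\langle z,\mathbf 1\rangle+\tilde E(0,z)$$
shows that $\underline E-\sigma^2$ is concave and nonpositive. Thus $\underline E$ is $2$-smooth, and the three claims in (SC) follow.

At the minimizer $z^*$, Cauchy–Schwarz and $\underline E\le\sigma^2$ show that the $2n$ brackets sum to at most $|\sigma|/4$. For $\sigma\ge\frac12$, every coordinate therefore satisfies $z_i^*\ge\frac34\sigma-\frac18\ge\frac14$. If $\Theta(z)<1$, then $\bar z<\frac18$, so $E\ge\|z-z^*\|^2\ge1/128$.

**Type PL.** The function $B$ is supported in the ball of radius $2R_1$. It and its first two derivatives are bounded independently of $n$, $d$ and $R_1$. Hence $\alpha^2B(z/\alpha)$ has gradient $\mathcal O(\alpha)$ and Hessian $\mathcal O(1)$ in $(\alpha,z)$ for $\alpha>0$. This proves both derivative bounds, including across $\alpha=0$.

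Let $\varphi(t)=\frac12t^2+c_0-2\Upsilon(t)$. Then $\varphi(2)=0$ and $\frac13\le\varphi'(t)/(t-2)\le3$, so $\frac16(t-2)^2\le\varphi(t)\le C\varphi'(t)^2$. Writing $z_\perp$ for the part of $z$ orthogonal to all $e_i$, we get
$$H(z)\ge\tfrac12\|z_\perp\|^2+\tfrac1{2n}\textstyle\sum_i\varphi(z_i)\ge\tfrac16\|z-2\cdot\mathbf 1\|^2,\qquad H(2\cdot\mathbf 1)=0. \tag{4}$$
If $\Theta(z)<1$, then $\|z\|>3$ or $\bar z<1$, so $H(z)\ge1/12$. Since $E=H$ for $\sigma\ge\frac12$, the claims common to both types follow.

It remains to prove $\|\nabla H_\delta\|^2\ge cH/n$ for $H_\delta=H-\delta(1-\Theta)$. This covers $\sigma\ge\frac12$. For $\sigma<\frac12$ we have $E_\delta=E$, and the case $\delta=0$ applies by scaling, the case $\alpha=0$ being immediate.

- If $\|z\|\ge R_1$ and $R_1$ is large enough, then $\|\nabla H_\delta\|\ge\|z\|/2$ and $H\le C\|z\|^2$.
- If $\|z\|<R_1$ and $i$ is the first index with $z_i<1$, then (3) gives $\sqrt{2n}\langle e_i,\nabla H_\delta\rangle\le-1+C\delta\le-\frac12$, while $H\le C$.
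- If $\|z\|<R_1$ and all $z_i\ge1$, the first inequality in (4) is an equality, and $\|\nabla H_\delta\|^2=\|z_\perp\|^2+\frac1{2n}\sum_i\varphi'(z_i)^2\ge cH$. ∎

**Lemma A.3 (Hard function).** Let $n,K,T$ be positive integers. Put $k=n^2$ for type SC and $k=n$ for type PL, and assume $T\ge kK^3$. There are a fixed set $Y\ni0$, a fixed function $h(x)\ge0$, and a random function $\Phi(x,y)$ of the given type with the following properties, where $F=\max_{y\in Y}\Phi(\cdot,y)$.

1. The block Lipschitz constants of $\nabla\Phi$ satisfy $L_{xx}\le C/k$, $L_{xy}\le C$ and $L_{yy}\le Ck$. The modulus is at least $c$, and $\|\nabla_x\Phi\|\le C\sqrt T$.
2. The function $h$ is $C$-smooth with $\|\nabla h\|\le C\sqrt T$. It depends only on a block $u$ of $x$ and vanishes for $\|u\|\ge2R_0$, where $R_0\asymp\sqrt T$.
3. $F(0)$ is deterministic, $F(0)-\Phi(0,0)\le C$, and $(F+h)(0)-\inf(F+h)\le CKT$.
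4. A randomized method making fewer than $nKT$ calls to $\Phi$ outputs $x$ with $\|\nabla(F+h)(x)\|<1$ with probability at most $1/10$.

*Proof.* **Construction.** Use blocks $u,s,p\in\mathbb R^d$ and $z^{j,i}\in\mathbb R^d$ for $j\le K$ and $i<2T$. Draw a uniformly random orthonormal family of *hidden vectors* in $\mathbb R^d$. Inner products with distinct hidden vectors define coordinates $s_j$ of $s$ and $p_{j,i}$ of $p$, for $j\le K$ and $i\le2T$. Each block $z^{j,i}$ carries a relay $(E_{j,i},\Theta_{j,i})$ with input $\sigma=p_{j,i}$ and its own hidden vectors.

Let $\bar p_j=\frac1T\sum_{i>T}p_{j,i}$ and $A_j=\prod_{i<j}\Gamma(s_i-2)$. Define
$$Q_j=2\Upsilon(p_{j,1})+2\sum_{i<2T}\Gamma(p_{j,i})\,\Theta_{j,i}\,\Upsilon(p_{j,i+1})+2T\,\Gamma(\bar p_j)\Upsilon(s_j),$$
$$\mathcal W=\sum_{j\le K}A_j\big[(1-\Gamma(s_j-1))Q_j+M_1T\,\Gamma(s_j)\Upsilon(s_j)\big].$$
The constants $M_1,\dots,M_4$ are universal and are chosen large, in this order. Let $\mathcal W^\circ(p,s)$ be $\mathcal W$ with every $\Theta_{j,i}$ replaced by $1$.

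The weights $A_j(1-\Gamma(s_j-1))$ have disjoint supports, and $0\le Q_j\le CT$. Hence $\mathcal W$ and $\mathcal W^\circ$ both take values in $[0,CKT]$, and their derivatives satisfy
$$\|\nabla_{p,z}\|\le C\sqrt T,\quad\|\nabla^2_{p,z}\|\le C,\quad\|\nabla_s\|\le CK^{3/2}T,\quad\|\nabla_s^2\|\le CK^2T,\quad\|\nabla_s\nabla_{p,z}\|\le C\sqrt{KT}. \tag{5}$$

Put $\Omega=\mathcal W+M_2\sum E_{j,i}$. Then $\Omega=\mathcal W^\circ+\mathcal E$, where
$$\mathcal E=\sum_{j,i}\big[M_2E_{j,i}-\beta_{j,i}\Gamma(p_{j,i})(1-\Theta_{j,i})\big]$$
and the coefficients $\beta_{j,i}\in[0,C]$ do not depend on $z$. For large $M_2$, Lemma A.2 gives $0\le\mathcal E\le M_2\sum E_{j,i}$, so $\min_z\mathcal E=0$.

Choose $R_0\asymp\sqrt T$ and $R_s\asymp K^{3/2}$ such that $R_0\ge1+\sup\|\nabla_p\mathcal W^\circ\|$ and $TR_s\ge T+\sup\|\nabla_s\mathcal W^\circ\|$. Put $R=5R_0$. Define radial functions $h(u)$, $h_\infty(u)$ and $h_s(s)$ by their radial derivatives:
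$$h'(t)=-M_3\min\{t,[2R_0-t]_+\},\qquad h_\infty'(t)=\min\Big\{1,\frac{[t-R_0]_+}{kR_0}\Big\},\qquad h_s'(t)=T\min\{t,R_s\}.$$
Normalize them so that $h$ vanishes at infinity and the other two vanish at the origin. Finally, set
$$\Phi=h_\infty(u)+h_s(s)+M_3\langle\rho_{kR}(u),\rho_R(p)\rangle-\tfrac{M_3-1}2\|p\|^2-M_4k\big[\|p\|-\tfrac R2\big]_+^2-\Omega\big(\rho_{\sqrt KR}(p),z,\rho_{R_s}(s)\big).$$

The primal variable is $x=(u,Ss)$ with $S=\sqrt{kK^3T}\le T$. For type SC, take $y=(p,z)$ and $Y=\{\|p\|\le R,\ \|z\|\le R\}$. For type PL, take $y=(p,z/\sqrt n)$, unconstrained. Write $\Phi=V-\mathcal E$, where $V$ does not depend on $z$. Then $F=\max_pV$. For type SC this uses the bound $\|z^*\|\le\|p\|$ from Lemma A.2.

**Claims 1–3.** The derivative bounds follow from (5), Lemma A.2 and the chain rule. In particular:

- The $uu$ block of the coupling term is at most $CR/(kR)=C/k$.
- The rescaled $ss$ block is at most $CK^2T/S^2\le C/k$.
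- The rescaled $sy$ block is at most $C\sqrt{KTk}/S\le C$.
- For type PL, $\|\nabla_p\Omega\|\le C\sqrt{KT}$, so composition with $\rho_{\sqrt KR}$ preserves $C$-smoothness in $p$.

For type SC, both soft projections of $p$ are the identity on $Y$. The function $\sum E_{j,i}+\|p\|^2-\|z\|^2$ is convex and $\mathcal W$ is $C$-smooth in $(p,z)$. Thus $\Phi$ is $1$-strongly concave in $y$ once $M_2$, and then $M_3$, are large.

For type PL, the $p$-Hessian of the coupling term vanishes for $\|p\|<R$ and is at most $CM_3k$ elsewhere. The convex function $[\|p\|-R/2]_+^2$ has Hessian at least $I$ for $\|p\|\ge R$. So $V$ is $1$-strongly concave in $p$ for large $M_3$ and $M_4$. Since $\mathcal E$ is nonnegative and $C$-smooth in $p$, we have $\|\nabla_p\mathcal E\|^2\le C\mathcal E$. Lemma A.2 gives $\mathcal E\le Cn\|\nabla_z\mathcal E\|^2$. Therefore
$$F-\Phi\le\tfrac12\|\nabla_pV\|^2+\mathcal E\le\|\nabla_p\Phi\|^2+C\mathcal E\le C\|\nabla_y\Phi\|^2 .$$

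Claim 2 is immediate. For claim 3, $F(0)$ is invariant under rotation of the hidden vectors, and $\|\nabla_y\Phi(0,0)\|=2$ bounds the inner gap. Also $F(0)\le0$ and $h(0)\le CT$, while taking $p=0$ shows $F\ge-CKT$.

**Location of stationary points.** We show that $\|\nabla(F+h)\|\ge1$ unless $\|s\|<R_s$ and $s_K\ge3$.

Let $\|u\|\le R_0$. The maximizer of $M_3\langle u,p\rangle-\frac{M_3-1}2\|p\|^2-\mathcal W^\circ(p,\rho_{R_s}(s))$ satisfies
$$M_3u=(M_3-1)p+\nabla_p\mathcal W^\circ. \tag{6}$$
Hence $\|p\|\le2R_0<R/2$. It is therefore a stationary point of the concave function $V$, and so its maximizer. Consequently
$$\nabla_uF=M_3p,\qquad\nabla_u(F+h)=M_3(p-u)=p-\nabla_p\mathcal W^\circ. \tag{7}$$

By (6), the radial derivative of $F$ in $u$ at $\|u\|=R_0$ is at least $M_3R_0+1$. The function $F-h_\infty$ is a convex function of $\rho_{kR}(u)$. Its radial derivative thus stays at least $M_3R_0+1$ up to radius $kR$, and is nonnegative beyond. We have $h'\ge-M_3R_0$ everywhere, and $h'=0$, $h_\infty'=1$ beyond radius $kR$. So $\|\nabla_u(F+h)\|\ge1$ whenever $\|u\|\ge R_0$.

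If $\|s\|\ge R_s$, then $\|\nabla_sF\|\ge T\ge S$, which suffices.

Now let $\|u\|<R_0$, $\|s\|<R_s$ and $s_K<3$. Then $\nabla_sF=Ts-\nabla_s\mathcal W^\circ$. Take the first $j$ with $s_j<3$. We have $A_j=1$, and all later summands of $\mathcal W^\circ$ are nondecreasing in $s_j$. There are three cases.

- If $s_j\ge1$, then $\partial_{s_j}\mathcal W^\circ\ge(M_1-C)T\ge4T$, so $\partial_{s_j}F\le-T$.
- If $s_j<1$ and all $p_{j,i}\ge1$, then $\partial_{s_j}F\le T(s_j-2\Upsilon'(s_j))\le-T$ by (3).
- If $s_j<1$ and $i$ is the first index with $p_{j,i}<1$, then by (7) the corresponding component of $\nabla_u(F+h)$ is at most $p_{j,i}-2\Upsilon'(p_{j,i})\le-1$.

**Claim 4.** Arrange the hidden vectors in consecutive levels. For each $j=1,\dots,K$ in turn, list:

- for $i=1,\dots,T$: the coordinate $p_{j,i}$; then the first $n$ coordinates of relay $(j,i)$, one per level; then its last $n$ coordinates in one level;
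- one level containing all $p_{j,i}$ and all relays $(j,i)$ with $i>T$;
- the coordinate $s_j$.

There are $N\ge nKT$ levels, and $s_K$ is last. Call a query *$\nu$-blind* if $|\langle e,v\rangle|\le\tau\|v\|$ for every block $v$ of the query and every hidden vector $e$ of level at least $\nu$.

Coordinates are read only from bounded multiples of the blocks, because of the soft projections, the set $Y$ (type SC) and the cutoff $\xi$ (type PL). So for a small $\tau$ independent of $d$, all coordinates of level at least $\nu$ that are read at a $\nu$-blind query have absolute value below $1/(64n)$.

At such a query, every expression containing a coordinate of level above $\nu$ vanishes together with its gradient:

- $\Upsilon(p_{j,1})$ is multiplied by $A_j$, $\Upsilon(p_{j,i+1})$ by $\Theta_{j,i}$, and $\Upsilon(s_j)$ by $\Gamma(\bar p_j)$ or $\Gamma(s_j)$. These factors vanish because of coordinates at most one level lower.
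- The gates $\Gamma$ and the function $\underline E$ vanish near small arguments, and so does an SC bracket whose two coordinates are small.
- In a PL relay, $\Upsilon(z_i)$ is multiplied by $\Gamma(z_{i-1})$, or by $\alpha^2$ when $i=1$. Wherever $\alpha=0$, the whole term $\alpha^2B(z/\alpha)$ has zero value and gradient.

Hence the answer is unchanged if all hidden vectors of level above $\nu$ are replaced by zero.

Run the method while answering its $\nu$-th query with this truncated function, and count its output as a last query. The $\nu$-th query then depends only on the random seed and the levels below $\nu$. Given these, each remaining hidden vector satisfies $\mathbb E\langle e,v\rangle^2\le\|v\|^2/(d-D)$, where $D$ is the number of hidden vectors.

For large $d$, Markov's inequality and a union bound show that, with probability at least $9/10$, the $\nu$-th query is $\nu$-blind for every $\nu\le N$. On this event the run coincides with the true run, and the output has $\|s\|\ge R_s$ or $s_K<3$. ∎

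### A.3 One-step analysis of the inner solver

Call a quantity *polynomial* if it is at most a fixed power of $\Pi/\epsilon$. Call an error *negligible* if it can be made smaller than any fixed power of $\epsilon/\Pi$ by changing only the constants hidden in $\tilde{\mathcal O}$.

Let $D_i(z,r)=\min_x\mathcal L_i(x;z,r)$. Put $\bar D_i=D_i$ if $r_i$ is absent, and $\bar D_i(z)=\min_x\{h_i(x)-s_i\langle p,x\rangle\}$ for type PL. In both cases $\bar D_i$ is concave and $\bar D_i\ge D_i$.

**Lemma A.4.** The output of $\mathrm{Step}_i(z,r;z^\circ)$ satisfies $l\ge\bar D_i$ on $Z$. Moreover, for every $z'\in Z$,
$$D_i\big((1-\tau_i)z+\tau_iz',r^+\big)\ge(1-\tau_i)D_i(z,r)+\tau_il(z')-|z'-z^\circ|^2-2\delta. \tag{8}$$

*Proof.* Let $l_0$ be $l$ without its last term, and let $G=\nabla_r\mathcal L_i$. Concavity in $z$ gives $l_0\ge\mathcal L_i(x;\cdot,r)\ge D_i(\cdot,r)$. For type PL, $\frac{\chi_i}2\|G\|^2\ge h_i(x)-H_i(x,r)$. This proves $l\ge\bar D_i$.

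Strong convexity in $x$ gives $D_i\ge\mathcal L_i(x;\cdot)-\frac12\|\nabla_x\mathcal L_i(x;\cdot)\|^2$. After a displacement $(p',v')$ of $(p,v_i)$, this gradient has norm at most $\sqrt\delta+\|p'\|+\|v'\|$. Since $\mathcal L_i$ is $1$-smooth in $v_i$, the value of $D_i$ is at least the linearization of $\mathcal L_i(x;\cdot)$ minus $2(\delta+\|p'\|^2+\|v'\|^2)$.

Apply this with the displacements $\tau_i(z'-z^\circ)$ and $G/4$. The left side of (8) is at least
$$(1-\tau_i)l_0(z)+\tau_il_0(z')+\tfrac18\|G\|^2-|z'-z^\circ|^2-2\delta .$$
Finally, $\tau_i\chi_i/2\le1/8$. ∎

**Lemma A.5.** If the proximal center and the anchor have polynomial norm, Algorithm 2 finds the minimizer $x^*$ of $h_1+h_2$ up to negligible error. It uses $\tilde{\mathcal O}(\chi_i)$ calls to $H_i$ for $i=1,2$.

*Proof.* Let $z^*$ consist of $p^*=\nabla h_1(x^*)=-\nabla h_2(x^*)$ and the SC maximizers at $x^*$. For the analysis, add $s_i\langle p,x^*\rangle-h_i(x^*)$ to $\mathcal L_i$. This changes $l_1+l_2$ by a constant, so it does not change the iterates.

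After this shift, put $\mathcal G_i=-D_i$ and $\bar{\mathcal G}_i=-\bar D_i$. Then $\mathcal G_i\ge\bar{\mathcal G}_i\ge0$ and $\bar{\mathcal G}_i(z^*)=0$, so $l_i(z^*)\ge0$. A gradient step from $x^*$ shows that
$$\mathcal G_i\ge h_i(x^*)-H_i(x^*,v_i)+\tfrac16\|\nabla_xH_i(x^*,v_i)-s_ip\|^2. \tag{9}$$
Let $v_i^*$ be the maximizer at $x^*$ nearest to $v_i$. Since $\nabla_xH_i(x^*,v_i^*)=s_ip^*$, quadratic growth and (9) give
$$\|p-p^*\|^2+\|v_i-v_i^*\|^2\le C\chi_i^2\,\mathcal G_i. \tag{10}$$

*Start of a phase.* Taking $z'=z^\circ=z_i$ in (8) shows that each step of line 1 multiplies $\mathcal G_i-\bar{\mathcal G}_i$ by at most $1-\tau_i$, up to an error $2\delta$. This difference is therefore negligible after line 1. Define
$$U=\mathcal G_1(z_1,r_1)+\mathcal G_2(z_2,r_2)+|z^*-\check z|^2+|z^*-\hat z|^2 .$$
By (10) and $\tau_i\chi_i\le1$, after line 2 we have $U\le C_1(\bar{\mathcal G}_1(z_1)+\bar{\mathcal G}_2(z_2))$ up to negligible error, with $C_1$ universal.

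*One epoch.* Let $\hat z_0,\dots,\hat z_m$ be the successive values of $\hat z$. Since $\hat z_t$ minimizes $\Psi_t$ and $l_i(z^*)\ge0$,
$$\Psi_t(\hat z_t)\le\tfrac1m|z^*-\check z|^2+|z^*-\hat z_{t-1}|^2-(1+\tfrac1m)|z^*-\hat z_t|^2. \tag{11}$$
Add (8) for $i=2$ and $z'=\hat z_t$, over all $t$, to (8) for $i=1$ and $z'=\frac1m\sum_t\hat z_t$. By Jensen's inequality and $\tau_1=m\tau_2$, the affine and quadratic terms contribute at most $\sum_t\Psi_t(\hat z_t)$ to the change in $\mathcal G_1+\mathcal G_2$. Summing (11) and using Jensen's inequality again gives
$$U^+\le U-\tau_1\Big(\mathcal G_1+\frac1m\sum_{t=1}^m\mathcal G_{2,t}\Big)+2(m+1)\delta. \tag{12}$$
Here $\mathcal G_1$ and $\mathcal G_{2,t}$ are evaluated at the arguments passed to the corresponding steps.

*End of a phase.* Sum (12) over $J=\lceil2C_1/\tau_1\rceil$ epochs. Since $\bar{\mathcal G}_i$ is convex, line 4 halves $\bar{\mathcal G}_1+\bar{\mathcal G}_2$ up to negligible error. After logarithmically many phases and the final repetition of line 1, $\mathcal G_1$ is negligible. By (9), the output satisfies $\|x-x^*\|\le\sqrt\delta+\sqrt{6\mathcal G_1}$.

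*Cost.* A phase uses $\tilde{\mathcal O}(\chi_i)$ steps of type $i$. It remains to check that all starting errors are polynomial. We have $f(x)-\phi(x,0)\le\Delta+2C_\phi\|x\|$, and similarly for $g$. So $\mathcal G_i$ is polynomial at $v_i=0$ whenever $p$ is. The derivation of (12) also bounds $\frac1m\sum_t|z^*-\hat z_t|^2$ by $U+2(m+1)\delta$. By induction, every $p$ that occurs is polynomial. Then $\nabla_x\mathcal L_i$ is polynomial at the proximal center, so gradient descent started there takes $\tilde{\mathcal O}(1)$ calls in each step. ∎

### A.4 Proofs of Theorems 4.1, 4.2 and 4.3

**Proof of Theorem 4.1.** Let $(L,\kappa,\chi)$ be $(a,\kappa_\phi,\chi_\phi)$ in part (I) and $(b,\kappa_\psi,\chi_\psi)$ in part (II). Put $\ell_*=\min\{a+b,\kappa L\}$. For small universal constants $c_1,\dots,c_4$, chosen in this order, set
$$n=\lfloor c_2\chi\rfloor,\quad\gamma=c_3\ell_*,\quad K=\Big\lceil\frac{\ell_*\Delta}{C_\phi^2}\Big\rceil,\quad T=\Big\lfloor\frac{c_4\ell_*\Delta}{K\epsilon^2}\Big\rfloor,\quad r=\frac{4\epsilon}\gamma,\quad r'=r\sqrt{\frac{\gamma k}{c_1L}} .$$
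The hypotheses give $n\ge1$, $c_2^2\kappa/4\le k\le c_2\kappa$ and $T\ge kK^3$. Take $\Phi$ and $h$ from Lemma A.3, rescale $Y$ by $r'$, and define
$$\hat\Phi(x,y)=\gamma r^2\Phi(x/r,y/r'),\qquad\hat h(x)=\gamma r^2h(x/r),\qquad\hat F=\max_y\hat\Phi .$$

The block constants of $\hat\Phi$ are at most $C\gamma/k$, $C\sqrt{c_1L\gamma/k}$ and $Cc_1L$. Its modulus is at least $cc_1L/k$. We can thus choose the constants so that:

- all three block constants are at most $L/4$, and the modulus is at least $L/\kappa$;
- $\hat h$ is $\ell_*/4$-smooth;
- $\|\nabla_x\hat\Phi\|+\|\nabla\hat h\|\le C\sqrt T\epsilon\le C_\phi/2$;
- the initial gap of $\hat F+\hat h$ is at most $CKT\epsilon^2/\gamma\le\Delta$.

Start from $B_\phi=\frac a{a+b}\hat h$ and $B_\psi=\frac b{a+b}\hat h$. In part (I), add $\hat\Phi(x,y)$ to $B_\phi$ and $-\frac b4w^2$ to $B_\psi$, with $W=\mathbb R$. In part (II), add $\hat\Phi(x,w)$ to $B_\psi$ and $-\frac a4y^2$ to $B_\phi$, with $Y=\mathbb R$. Subtract a deterministic constant so that $\max_wB_\psi(0,w)=0$. With one more primal coordinate $t$, let
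$$\phi=B_\phi+\frac{C_\phi}2t,\qquad\psi=\frac2{\mu C_\phi}B_\psi-\frac t\mu .$$

Assumption 2.1 holds by the bounds above and $\mu C_\psi\ge2$. Assumption 2.3 holds because $\partial_t\psi=-1/\mu$. On the feasible set, $f\ge\max_yB_\phi+\max_wB_\psi$, with equality at the origin, so $f(0)-f^*\le\Delta$. The initial inner gap of $\hat\Phi$ is at most $C\epsilon^2/\gamma$. Hence Assumption 2.2 holds for $\epsilon\le\Pi^{-C}$.

Let $((x,t),\lambda)$ be $\epsilon$-KKT, and put $\lambda'=2\lambda/(\mu C_\phi)$. The $t$-component of stationarity gives $\frac{C_\phi}2|1-\lambda'|\le\epsilon$. The $x$-component then gives
$$\|\nabla(\hat F+\hat h)(x)\|\le\epsilon+|1-\lambda'|\frac{C_\phi}2\le2\epsilon<\gamma r. \tag{13}$$
By Lemma A.3, fewer than $nKT$ calls to the function containing $\hat\Phi$ achieve this with probability at most $1/10$. Since $nKT\ge c\chi\ell_*\Delta/\epsilon^2$, both parts follow. ∎

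**Proof of Theorem 4.2.** *Proximal steps.* Let $x_\lambda$ minimize $\tilde f+\lambda\tilde g+2\ell\|\cdot-x\|^2$. By strong convexity, $\lambda\mapsto\tilde g(x_\lambda)$ has a polynomial Lipschitz constant. Lemma A.5 and Proposition A.1 evaluate this map with negligible error $\delta$.

Bisect $[0,\Lambda]$ according to the computed sign. The interval $[\lambda_-,\lambda_+]$ always has two properties:

- $\lambda_-=0$ or $\tilde g(x_{\lambda_-})\ge-\delta$;
- $\lambda_+=\Lambda$ or $\tilde g(x_{\lambda_+})\le\delta$.

After $\tilde{\mathcal O}(1)$ halvings, take $\lambda=\lambda_-$. Both $\lambda[-\tilde g(x_\lambda)]_+$ and $(\Lambda-\lambda)[\tilde g(x_\lambda)]_+$ are then negligible, so (2) holds at the computed approximation of $x_\lambda$.

*Number of steps.* On $\{g>0\}$ we have $\|\nabla g\|\ge1/\mu$. The unit-speed descent flow of $g$ therefore reaches the feasible set within distance $\mu g(x)$. Hence $P\ge f^*$ everywhere.

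The following relations hold up to negligible errors at points of polynomial norm. By the choice of $M$,
$$\tilde P(\bar x)=P(\bar x),\qquad\tilde P(x)\ge P(x)+\tfrac M2\|x-\bar x\|^2. \tag{14}$$
By (2) and strong convexity of the subproblem,
$$\tilde P(x)\ge\tilde f(x)+\lambda\tilde g(x)\ge\tilde P(x^+)+2\ell\|x^+-x\|^2 .$$
Thus a step with $12\ell\|x^+-x\|>\epsilon$ lowers the current model value by at least $c\epsilon^2/\ell$. A change of anchor lowers it by at least $c\epsilon^2/M$. There are therefore $\mathcal O(\ell\Delta/\epsilon^2)$ steps and $\mathcal O(1+M\Delta/\epsilon^2)$ anchors.

Each step satisfies $2\ell\|x^+-x\|^2\le\Delta+1$, so by induction all iterates have polynomial norm. The trial points $x_\lambda$ lie within polynomial distance of the iterates, by strong convexity.

A function that is not frozen is called $\tilde{\mathcal O}(\chi)$ times per step, and $\ell\le C(a+b)$. A frozen function is called $\tilde{\mathcal O}(\chi)$ times per anchor. These counts are $\tilde{\mathcal O}(N_\phi)$ and $\tilde{\mathcal O}(N_\psi)$.

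*Output.* At termination, up to negligible error,
$$\|\nabla f(x^+)+\lambda\nabla g(x^+)\|\le4\ell\|x^+-x\|+3M\|x^+-\bar x\|\le\tfrac23\epsilon .$$
If $g$ is frozen, then likewise $\Lambda|\tilde g-g|(x^+)\le\epsilon^2/(162M)$ with $M\ge b$. In every case, (2) gives $\Lambda[g]_+-\lambda g\le\epsilon^2/b$ at $x^+$.

If $g(x^+)\le0$, this says $|\lambda g|\le\epsilon$. If $g(x^+)>0$, stationarity and regularity give $\lambda\le\mu(C_\phi+\epsilon)\le\Lambda/2$. Hence $\lambda g\le\frac\Lambda2g\le\epsilon^2/b$, and the restrictions on $\epsilon$ give $\lambda g\le\epsilon$ and $g\le\epsilon$. ∎

**Proof of Theorem 4.3.** *Part 1.* An instance with exponent $1/2$ is an instance for every larger exponent, so Theorem 4.1 gives the lower bound. Lemma 2.1 and Theorem 4.2 give the upper bound with $b'=\mu'C_\phi L_\psi$.

*Part 2, upper bound.* Put $q=2\theta-1$. Take the largest $\tau\le\epsilon/2$ with $8\mu C_\phi\tau^{1-q}\le(1-q)\epsilon$. The constraint $\psi-\tau$ satisfies Assumption 2.3 with exponent $1/2$ and constant $\mu\tau^{-q}$.

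The descent flow of $g$ reaches the feasible set from $\{g\le\tau\}$ within distance $\mu\tau^{1-q}/(1-q)$. So the relaxed problem has initial gap at most $2\Delta$. Apply Theorem 4.2 to it with accuracy $\epsilon/2$. The multiplier satisfies $\lambda\tau\le4\mu C_\phi\tau^{1-q}\le\epsilon/2$, so the output is $\epsilon$-KKT for the original problem. The call count follows because the minimum in $N_\phi$ never exceeds $\kappa_\phi a$.

*Part 2, lower bound.* Construct $\hat\Phi$ and $\hat h$ as in Theorem 4.1(I), but with $\ell_*=\kappa_\phi a$. Let $\phi=\hat\Phi+\frac{C_\phi}2t$, $\beta=2\hat h/C_\phi$ and $r_0=2R_0r$.

The bump $\beta(u)$ is $1$-Lipschitz and vanishes for $\|u\|\ge r_0$, so $0\le\beta\le r_0$. It is $C/r_0$-smooth because $\gamma r_0\le C\sqrt T\epsilon\le CC_\phi$. Moreover, $r_0\ge c\sqrt{\Delta/(K\ell_*)}\ge\sqrt{2\epsilon}$. For a large constant $D\ge6$, define
$$v=\beta(u)\Big[1-\Gamma\Big(\frac{-t}{Dr_0}\Big)\Big]-\beta(0)-t,\qquad g=\int_0^v\min\{1,[\sigma]_+\}\,d\sigma,\qquad\psi=g-\frac{L_\psi}2w^2 .$$

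For large $D$, we have $-1\le\partial_tv\le-\frac12$ and $\|\nabla v\|\le2$. The Hessian of $v$ is at most $C/r_0$, and it vanishes where $v>(D+1)r_0$. Thus $g$ is $C$-smooth and $\|\nabla g\|\le2$. Where $g>0$,
$$2\|\nabla g\|\ge\min\{1,v\}\ge\min\{1,g\}^{1/2}.$$
So Assumption 2.3 holds for every $\theta\ge3/4$, with constants independent of $\kappa_\phi$.

If $v\le r_0$, then $t>-3r_0$, and the cutoff factor in $v$ equals $1$ nearby. The feasible set is therefore $\{t\ge\beta(u)-\beta(0)\}$, and Assumption 2.2 holds as before. At an $\epsilon$-KKT point, $v\le\sqrt{2\epsilon}\le r_0$. There $\lambda\nabla g=\lambda'(\nabla\hat h,-C_\phi/2)$ for some $\lambda'\ge0$. Hence (13) holds again, and Lemma A.3 gives the lower bound $c\chi_\phi\kappa_\phi a\Delta/\epsilon^2$. ∎
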